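# The Exact Minimax Rate of Dynamic Regret for Strongly Convex and Exp-Concave Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Online Convex Optimization with curved losses against an arbitrary comparator sequence of path variation $V_T$. We give a proper, deterministic algorithm whose dynamic regret is $O(\log T+T^{1/3}V_T^{2/3})$ for strongly convex losses and $O(d\log(e+T/d^2)+d^{1/3}T^{1/3}V_T^{2/3})$ for exp-concave losses, and is always $O(\sqrt{T(1+V_T)})$. It works on any compact convex set and is not told $V_T$. The best earlier bounds carry an extra factor $\log^{4/3}T$ on the path term. The algorithm can be run with one gradient, one Euclidean projection and $O(d^2\log T)$ further operations per round.

We also prove a lower bound that matches the upper bound up to a universal constant for every horizon, dimension and path budget, including the dependence on diameter, Lipschitz constant and curvature.

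## 1 Introduction

Online Convex Optimization (OCO) models sequential decision making as a game of $T$ rounds. In round $t$ a learner picks $x_t$ from a convex set $\mathcal D\subset\mathbb R^d$, after which a convex loss $f_t$ is revealed. Static regret compares the learner with one fixed point, which is a weak benchmark when the environment drifts. The *dynamic regret* of Zinkevich (2003) allows any sequence $z_1,\dots,z_T\in\mathcal D$:
$$R_T(z_1,\dots,z_T):=\sum_{t=1}^T\big(f_t(x_t)-f_t(z_t)\big).$$
Bounds on $R_T$ are stated in terms of the Euclidean *path variation*
$$V_T:=\sum_{t=2}^T\|z_t-z_{t-1}\|.$$

For convex losses the minimax rate is known up to constants. It is $\sqrt{T(1+V_T)}$ (Zhang et al., 2018). For curved losses, Baby, Hasson and Wang (2021) analysed Strongly Adaptive (SA) methods, which have small static regret on every interval. They obtained $\tilde O(\sqrt{TV_T}\vee 1)$ under strong convexity and $\tilde O(\sqrt{dTV_T}\vee d)$ under exp-concavity. After a series of improvements, the best bounds we know of are
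$$O\big(\log T+T^{1/3}V_T^{2/3}\log^{4/3}T\big)$$
for strongly convex losses (Wang et al., 2026a), and
$$O\Big(d\log^2T+\min\big\{d^{1/3}T^{1/3}V_T^{2/3}\log^{4/3}T,\ \sqrt{T(1+V_T)}\big\}\Big)$$
for exp-concave losses (Li et al., 2026). Both methods combine learners started at different times, and their analyses pay logarithmic factors for each restart. The known lower bounds have no such factors, so the minimax rate was undetermined.

In this paper we determine it. Let $D$ bound the diameter of $\mathcal D$ and let $G$ bound the gradients. Put $K=G^2/H$ for $H$-strongly convex losses and $K=d/\alpha$ for $\alpha$-exp-concave losses, with the normalization of Section 3. In both cases the minimax dynamic regret under the constraint $V_T\le V$ is, up to universal constants,
$$\mathfrak R(T,V):=\min\left\{K\log\Big(e+\frac{G^2D^2T}{K^2}\Big)+\big(KG^2TV^2\big)^{1/3},\ \ G\sqrt{TD(D+V)}\right\}.\tag{1}$$

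Our contributions are the following.

- We attain (1) for all $V$ at once, on any compact convex set (Theorem 5). The main component is a Newton-type learner that enlarges its step-size matrix only when its recent gains cover the cost of doing so.
- We show that one gradient and one Euclidean projection per round suffice (Theorem 11). This answers two questions of Li et al. (2026), whose method uses $O(\log T)$ gradients and $O(\log^2T)$ Mahalanobis projections per round. We also give an SA variant that attains (1) on every interval up to an additive logarithm (Theorem 12).
- We prove that (1) is a lower bound on the Euclidean ball, for all $T$ and $d$ and every feasible $V$ (Theorem 13).

Section 2 reviews earlier work and Section 3 fixes the setting. The upper bound is in Section 4, its extensions are in Section 5, and the lower bound is in Section 6.

## 2 Related Work

For a fixed comparator, Hazan et al. (2007) obtain $O(\log T)$ regret under strong convexity, and $O(d\log T)$ under exp-concavity with the Online Newton Step (ONS). Hazan and Seshadhri (2007) and Daniely et al. (2015) develop guarantees that hold on all intervals.

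The exponents in $T^{1/3}V_T^{2/3}$ arise in the forecasting of noisy sequences of bounded variation, where Baby and Wang (2019) use data-driven restarts. Baby and Wang (2021, 2022) establish these exponents for adversarial curved losses, with polynomial factors in $d$. For exp-concave losses, Zhang et al. (2025) reduce the factor to $d$. Wang et al. (2026a, 2026b) reduce it to $d^{2/3}$ and remove it for strongly convex losses.

The closest work is Li et al. (2026), who reach the factor $d^{1/3}$. For fixed $G,D,\alpha$ and $T\gtrsim d^2$, they also prove the lower bound $\Omega(d+\min\{d^{1/3}T^{1/3}V^{2/3},\sqrt{TV},T\})$. Like them, we keep the step-size matrix above a floor, search over a grid of floors, and balance the cost of the floor against the cost of movement. Our inflation rule and its analysis replace their pool of restarted learners. Our hard instance has the same block-and-coordinate layout as theirs. We analyse it with the van Trees inequality, as Gaillard et al. (2019) do for static linear regression, and this gives the sharp logarithmic term.

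Several other tools are borrowed. The gradient correction in Lemma 6 is due to Cutkosky and Orabona (2018) and Cutkosky (2020). Yang et al. (2024) use it to save projections for curved losses. We add a rescaling that lets the unprojected iterate be unbounded. Sharing one quadratic surrogate among learners goes back to van Erven and Koolen (2016). Enlarging a covariance matrix to follow a drifting parameter is classical in adaptive filtering (Goodwin and Sin, 1984), and the backward sequence in Lemma 8 is modelled on the adjoint variable of Kalman smoothing.

## 3 Preliminaries

For a positive semidefinite matrix $M$ we write $\|v\|_M^2=v^\top Mv$. Euclidean projection onto $\mathcal D$ is denoted by $\Pi$, and $[T]=\{1,\dots,T\}$. The learner knows $T$ and the constants in the next two assumptions.

**Assumption 1.** The set $\mathcal D\subset\mathbb R^d$ is nonempty, compact and convex, with diameter at most $D$. Each $f_t$ is differentiable, and $\|\nabla f_t\|\le G$ on $\mathcal D$.

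**Assumption 2.** For some $0<\alpha\le1/(GD)$, one of the following two inequalities holds for all $t$ and all $x,z\in\mathcal D$:
$$f_t(z)\ge f_t(x)+\langle\nabla f_t(x),z-x\rangle+\tfrac{\alpha G^2}{2}\|z-x\|^2,\tag{SC}$$
$$f_t(z)\ge f_t(x)+\langle\nabla f_t(x),z-x\rangle+\tfrac{\alpha}{2}\langle\nabla f_t(x),z-x\rangle^2.\tag{EC}$$
We set $m=1$ under (SC) and $m=d$ under (EC). In both cases $K:=m/\alpha$, so $K\ge GD$.

Condition (SC) is $H$-strong convexity with $H=\alpha G^2$, and it implies the inequality (EC). On a set of diameter $D$, strong convexity forces $HD\le2G$, so the restriction on $\alpha$ loses at most a factor 2 in $H$. Condition (EC) is the definition of exp-concavity used by Baby, Hasson and Wang (2021). If $e^{-\alpha_0f_t}$ is concave, then (EC) holds with $\alpha=\frac12\min\{\alpha_0,1/(4GD)\}$ (Hazan et al., 2007, Lemma 3).

When curvature is too weak to help, we rely on the optimal algorithm for convex losses.

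**Proposition 3** (Zhang et al., 2018)**.** *For convex losses satisfying Assumption 1, the algorithm Ader, run on linearized losses, guarantees $R_T\le C_0G\sqrt{TD(D+V_T)}$ for every comparator sequence. Here $C_0$ is universal. Ader takes $O(\log T)$ projected gradient steps per round.*

We combine learners by the Prod update (Cesa-Bianchi et al., 2007) with sleeping experts (Freund et al., 1997).

> **Figure 1: Aggregation.** Inputs: learners $i$, each active on an interval $I_i$, and initial weights $\pi_i>0$ of sum at most 1. Some learner is active in every round.
>
> 1. In round $t$, collect the predictions $x_t^i\in\mathcal D$ of the active learners. Play their weighted average $x_t$, with the weights normalized over the active learners.
> 2. Multiply the weight of each active learner by $1+\frac\alpha2\langle\nabla f_t(x_t),x_t-x_t^i\rangle$.

**Proposition 4.** *Under Assumptions 1 and 2, each learner $i$ with initial weight $\pi_i$ satisfies*
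$$\sum_{t\in I_i}\big(f_t(x_t)-f_t(x_t^i)\big)\le\frac2\alpha\log\frac1{\pi_i}.$$

This standard fact and all of our lemmas are proved in Appendix A.

## 4 Dynamic regret for strongly convex and exp-concave losses

### 4.1 The algorithm

Our base learner keeps an unconstrained point $w\in\mathbb R^d$ and plays $x=\Pi(w)$. It converts the observed gradient into a pair $(g,M)$ as follows. Let $n=w-x$ and $a=\alpha\nabla f_t(x)$, and set
$$\bar g=a+\frac{\max\{0,-\langle a,n\rangle\}}{\|n\|^2}\,n,\qquad
\bar M=\begin{cases}\alpha^2G^2I&\text{under (SC)},\\ \bar g\bar g^\top&\text{under (EC)},\end{cases}$$
with $\bar g=a$ if $n=0$. Then put
$$\mu=\frac1{1+2\langle\bar g,n\rangle+\|n\|_{\bar M}^2},\qquad g=\mu(\bar g+\bar Mn),\qquad M=\mu\bar M.\tag{2}$$

> **Figure 2: Inflated Newton Step (INS).** Inputs: $0<\eta\le p$. Start from any $w_1\in\mathcal D$, with $P_1=pI$, $y_1=0$ and $\Gamma_1=0$. In round $t$:
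>
> 1. Play $x_t=\Pi(w_t)$ and form $(g_t,M_t)$ by (2).
> 2. *Newton step.* Compute
> $$S_t=(P_t^{-1}+M_t)^{-1},\qquad w_t^+=w_t-2S_tg_t,\qquad y_t^+=S_t(P_t^{-1}y_t-g_t).$$
> 3. *Gain.* Compute
> $$s_t=\|g_t\|_{S_t}^2,\qquad\gamma_t=-2\langle g_t,y_t^+\rangle-s_t,\qquad\Gamma_t^+=\Gamma_t+\gamma_t.$$
> 4. *Floor.* Compute $P_t^+=S_t+\eta I-(\eta^{-1}I+M_t)^{-1}$.
> 5. *Inflation.* Set
> $$(w_{t+1},P_{t+1},y_{t+1},\Gamma_{t+1})=\begin{cases}(w_t^+,\ P_t^+,\ y_t^+,\ \Gamma_t^+)&\text{if }\Gamma_t^+<3m,\\ (w_t^+-y_t^+,\ 4P_t^+,\ 0,\ 0)&\text{otherwise.}\end{cases}$$

Informally, $y_t$ is a bet that the drift seen since the last inflation will continue, and $\Gamma_t/2$ records what this bet has earned. Quadrupling $P_t$ costs $m\log4$ in the log-determinant potential of ONS. We do it only once the earnings reach $3m/2$, which exceeds this cost.

The full algorithm depends on
$$\tau:=G^2D^2T/K^2\le T.$$
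If $\tau<1$, it runs Ader alone. Otherwise it applies Figure 1 to the following learners, all active on $[T]$:

- Ader, with weight $1/2$;
- for $j=0,\dots,\lfloor\log_4\tau\rfloor$, INS with $p=D^2/m$ and $\eta=4^{-j}p$, with weight $2^{-j-2}$.

### 4.2 The regret bound

**Theorem 5.** *Under Assumptions 1 and 2, this algorithm plays in $\mathcal D$ and satisfies*
$$R_T(z_1,\dots,z_T)\le C\,\mathfrak R(T,V_T)$$
*for all $z_1,\dots,z_T\in\mathcal D$, where $C$ is a universal constant. In particular,*
$$R_T\le C\left[\frac{G^2}{H}\log\Big(e+\frac{H^2D^2T}{G^2}\Big)+\Big(\frac{G^4TV_T^2}{H}\Big)^{1/3}\right]\quad\text{under (SC)},$$
$$R_T\le C\left[\frac d\alpha\log\Big(e+\frac{\alpha^2G^2D^2T}{d^2}\Big)+\Big(\frac{dG^2TV_T^2}{\alpha}\Big)^{1/3}\right]\quad\text{under (EC)}.$$

The proof uses three lemmas. Lemma 6 replaces the constrained problem by an unconstrained quadratic one. Lemma 7 shows that inflations pay for themselves. Lemma 8 builds a potential that is affine in the comparator and has bounded slope, so comparator movement is charged linearly.

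**Lemma 6.** *For any $w\in\mathbb R^d$, the pair in (2) satisfies $gg^\top\preceq M\preceq\alpha^2G^2I$. Under (EC), $M=gg^\top$. For all $z\in\mathcal D$,*
$$\alpha\big(f_t(\Pi(w))-f_t(z)\big)\le\langle g,w-z\rangle-\tfrac12\|w-z\|_M^2.$$

**Lemma 7.** *Throughout a run of INS:*

*(a) $P_t\succeq\eta I$ and $P_{t+1}\succeq P_t^+\succeq S_t$.*

*(b) $\|y_t\|_{P_t^{-1}}^2\le\Gamma_t<3m$ and $\|y_t^+\|_{(P_t^+)^{-1}}^2\le\Gamma_t^+\le9m$.*

*(c) $\sum_{t=1}^T(s_t-\gamma_t/2)\le m\log(p/\eta)+\eta\alpha^2G^2T$.*

**Lemma 8.** *Given a run of INS, define backwards in time*
$$\lambda_{T+1}=0,\qquad\lambda_t=P_t^{-1}S_t(\lambda_{t+1}+g_t),$$
*and let $\Psi_t(z)=\langle\lambda_t,w_t-y_t-z\rangle-\frac12\|\lambda_t\|_{P_t}^2$. For all $t\in[T]$ and $z\in\mathbb R^d$:*

*(a) $\langle g_t,w_t-z\rangle-\frac12\|w_t-z\|_{M_t}^2\le\Psi_t(z)-\Psi_{t+1}(z)+s_t-\gamma_t/2$.*

*(b) $\|\lambda_t\|\le8\sqrt{m/\eta}$.*

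The vectors $\lambda_t$ depend on future losses and appear only in the analysis. Part (b) is where the logarithms are saved. Going backwards, $\|\lambda_t\|_{P_t}$ grows by at most $O(\sqrt m)$ between two inflations and is halved at each inflation. It therefore stays $O(\sqrt m)$ however long the run is.

**Proof of Theorem 5.** Consider first one copy of INS. Apply Lemmas 6 and 8(a) with $z=z_t$ and sum over $t$. Since $\Psi_{T+1}=0$,
$$\alpha R_T^{\rm INS}\le\Psi_1(z_1)+\sum_{t=2}^T\langle\lambda_t,z_{t-1}-z_t\rangle+\sum_{t=1}^T(s_t-\gamma_t/2).$$
We have $\Psi_1(z_1)=\langle\lambda_1,w_1-z_1\rangle-\frac p2\|\lambda_1\|^2\le D^2/(2p)$. Lemmas 7(c) and 8(b) now give
$$\alpha R_T^{\rm INS}\le\frac{D^2}{2p}+m\log\frac p\eta+\eta\alpha^2G^2T+8\sqrt{\frac m\eta}\,V_T.\tag{3}$$

Write $\nu=V_T/D$, so that
$$\mathfrak R(T,V_T)=K\min\Big\{\log(e+\tau)+\tau^{1/3}\nu^{2/3},\ \sqrt{\tau(1+\nu)}\Big\}.\tag{4}$$
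We bound $R_T$ by a multiple of each entry of this minimum.

Aggregation is used only when $\tau\ge1$, and by Proposition 4 it then costs at most $2K$ relative to Ader. So in all cases Proposition 3 gives
$$R_T\le(C_0+2)K\sqrt{\tau(1+\nu)}.\tag{5}$$
This handles the second entry.

For the first entry, suppose first that $\tau<\max\{1,\nu\}$. If $\nu\le1$, then $\sqrt{\tau(1+\nu)}\le\sqrt2$. If $\nu>1$, then $\tau<\nu$ and $\sqrt{\tau(1+\nu)}\le\sqrt{2\tau\nu}\le\sqrt2\,\tau^{1/3}\nu^{2/3}$. Either way, (5) suffices.

Now suppose $\tau\ge\max\{1,\nu\}$. Aggregation costs at most $K(j+2)\log4$ relative to copy $j$ of INS. Adding (3) with $p=D^2/m$ and $\eta=4^{-j}p$ yields
$$R_T\le K\big(4+2j\log4+4^{-j}\tau+8\cdot2^j\nu\big).$$
Take the largest $j\ge0$ with $2^j\le\min\{\sqrt\tau,(\tau/\nu)^{1/3}\}$, reading $\tau/0=\infty$. This index is in the grid, and
$$j\log4\le\log\tau,\qquad4^{-j}\tau\le4\max\{1,\tau^{1/3}\nu^{2/3}\},\qquad2^j\nu\le\tau^{1/3}\nu^{2/3}.$$
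Therefore $R_T\le K(8+2\log\tau+12\tau^{1/3}\nu^{2/3})$. ∎

**Remark 9.** Under (SC) every matrix in Figure 2 is a multiple of $I$, so a round of INS takes $O(d)$ operations besides the gradient and the projection. Under (EC) it takes $O(d^2)$, because
$$S_t=P_t-\frac{P_tg_tg_t^\top P_t}{1+\|g_t\|_{P_t}^2},\qquad P_t^+=S_t+\frac{\eta^2g_tg_t^\top}{1+\eta\|g_t\|^2},\qquad y_t^+=y_t-S_t(g_t+M_ty_t).$$

**Remark 10.** The algorithm is deterministic and never uses $V_T$. Theorem 5 therefore holds against adaptive adversaries and for comparators chosen in hindsight.

## 5 Extensions

### 5.1 One gradient and one projection per round

In Section 4 each of the $O(\log T)$ learners queries its own gradient and makes its own projection. A second use of Lemma 6 avoids this.

**Theorem 11.** *With a larger universal constant, the guarantee of Theorem 5 can be attained using one gradient of $f_t$ and one Euclidean projection onto $\mathcal D$ per round. The remaining work per round is $O(d\log T)$ under (SC) and $O(d^2\log T)$ under (EC).*

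**Proof.** Let $\mathcal B\supseteq\mathcal D$ be the ball of radius $D$ around a point of $\mathcal D$. Run the algorithm of Theorem 5 on $\mathcal B$ with parameters $(3G,2D,\alpha/36)$ in place of $(G,D,\alpha)$. The product of these parameters is at most 1, as required. When that algorithm outputs $w_t$, play $x_t=\Pi(w_t)$, form $(g_t,M_t)$ by (2) with the original parameters, and return to it the loss
$$h_t(u)=\alpha^{-1}\Big(\langle g_t,u-w_t\rangle+\tfrac12\|u-w_t\|_{M_t}^2\Big).$$
By Lemma 6, $f_t(x_t)-f_t(z)\le h_t(w_t)-h_t(z)$ for all $z\in\mathcal D$.

It remains to check the assumptions for the quadratic $h_t$ on $\mathcal B$. Its gradient has norm at most $G+2\alpha G^2D\le3G$.

- Under (EC), $\nabla h_t(u)=\alpha^{-1}(1+\langle g_t,u-w_t\rangle)g_t$ and $|1+\langle g_t,u-w_t\rangle|\le3$. Hence $\nabla^2h_t\succeq\frac\alpha9\nabla h_t(u)\nabla h_t(u)^\top$.
- Under (SC), $\|w_t-x_t\|\le D$ gives $\mu\ge(1+\alpha GD)^{-2}\ge\frac14$. Hence $\nabla^2h_t\succeq\frac\alpha{36}(3G)^2I$.

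So Theorem 5 applies, and the new parameters increase (1) by at most a constant factor. Gradients of $h_t$ and projections onto $\mathcal B$ cost $O(d)$ each, so Remark 9 gives the running time. ∎

### 5.2 Dynamic regret on every interval

Theorem 5 does not rely on strong adaptivity, but this property can be added at an additive cost in regret. For an interval $I$, let $V_I$ be the path variation of $(z_t)_{t\in I}$.

**Theorem 12.** *Under Assumptions 1 and 2, there is an algorithm such that for every interval $I\subseteq[T]$ and every comparator sequence,*
$$\sum_{t\in I}\big(f_t(x_t)-f_t(z_t)\big)\le C\,\mathfrak R(|I|,V_I)+\frac4\alpha\log T.$$

**Proof.** On each interval $I$, run a copy of the algorithm of Theorem 5 with horizon $|I|$. Give each copy weight $T^{-2}$ in Figure 1 and apply Proposition 4. ∎

For a fixed comparator this is the usual $O(K\log T)$ guarantee of SA methods. The construction multiplies the running time by $O(T^2)$.

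## 6 A lower bound for curved losses

We now show that no term of (1) can be improved.

**Theorem 13.** *There is a universal $c>0$ with the following property. Let $d,T\ge1$, let $G,D>0$, let $0<\alpha\le1/(GD)$, and let $0\le V\le D(T-1)$. Let $\mathcal D=\{x\in\mathbb R^d:\|x\|\le D/2\}$, and fix either (SC) or (EC). For every learner, possibly randomized, there are losses satisfying Assumptions 1 and 2 and comparators with $V_T\le V$ such that*
$$\mathbb E\,R_T\ge c\,\mathfrak R(T,V).$$

No sequence in $\mathcal D$ has variation above $D(T-1)$, so all budgets are covered. The adversary divides time into $B$ blocks and poses an independent estimation problem of scale $r$ in each. The next lemma gives the resulting regret.

**Lemma 14.** *In the setting of Theorem 13, let $B\in[T]$ and let the real numbers $r,k$ satisfy*
$$0<r\le D/2,\qquad(B-1)r\le V,\qquad GD\le k\le\min\{K,GDT/B\}.$$
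*Then for every learner there are losses and comparators as in Theorem 13 with*
$$\mathbb E\,R_T\ge\frac{Bk}{320}\log\Big(1+\frac{G^2r^2T}{Bk^2}\Big).$$

**Proof of Theorem 13.** We use the form (4) with $\nu=V/D$. Let $B_0=1+\lfloor\nu\rfloor$. Then $B_0\in[T]$ and $B_0\ge\max\{1,\nu\}\ge(1+\nu)/2$.

Suppose $\tau\le B_0$. Take $B=B_0$, $r=D/2$ and $k=GD\sqrt{T/B_0}=K\sqrt{\tau/B_0}$. These satisfy the conditions of Lemma 14, which gives the lower bound
$$\frac{\log(5/4)}{320}K\sqrt{\tau B_0}.$$
This is at least a constant times $K\sqrt{\tau(1+\nu)}\ge\mathfrak R(T,V)$.

Suppose instead that $\tau>B_0$, so $\tau>\max\{1,\nu\}$. Take $k=K$. This is allowed for every integer $1\le B\le\tau$, because $\tau\le T$ and $K=GD\sqrt{T/\tau}\le GDT/B$. The choice $B=1$, $r=D/2$ gives the lower bound $\frac K{320}\log(1+\tau/4)$. As $\tau>1$, this is at least a constant times $K\log(e+\tau)$.

Let $b=\tau^{1/3}\nu^{2/3}$, which lies in $[\nu,\tau]$. If $b\le1$, the bound just obtained suffices. Otherwise take $B=\lfloor b\rfloor\ge b/2$ and $r=V/(2b)\le D/2$. Then $(B-1)r\le V$ and
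$$\frac{G^2r^2T}{BK^2}=\frac b{4B}\ge\frac14,$$
so Lemma 14 gives the lower bound $\frac{\log(5/4)}{640}Kb$. The larger of the two lower bounds is at least their average, which proves the theorem. ∎

**Remark 15.** The hard losses also make $e^{-\alpha f_t}$ concave. Together with the conversion in Section 3, this shows that (1) is also the minimax rate under that definition of $\alpha$-exp-concavity, for all $\alpha\le1/(GD)$.

## 7 Conclusion

We determined the minimax dynamic regret for strongly convex and exp-concave losses up to universal constants. The path term has no logarithmic factor, and not knowing $V_T$ costs only a constant. Our lower bound is for the Euclidean ball, and particular domains may admit smaller regret. We leave open whether the same rate can be attained when the curvature parameter is unknown.

## Appendix A. Omitted Proofs

**Proof of Proposition 4.** Let $a_t^i=\frac\alpha2\langle\nabla f_t(x_t),x_t-x_t^i\rangle$, which lies in $[-\frac12,\frac12]$. The weights stay positive. The weighted sum of the $a_t^i$ over the active learners is zero, so the total weight never changes. Hence $\pi_i\prod_{t\in I_i}(1+a_t^i)\le1$.

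The inequality (EC) holds under either curvature condition, and it gives
$$\tfrac\alpha2\big(f_t(x_t)-f_t(x_t^i)\big)\le a_t^i-(a_t^i)^2\le\log(1+a_t^i).$$
Summing over $t\in I_i$ proves the claim. ∎

**Proof of Lemma 6.** The vector $\bar g$ is either $a$ or the orthogonal projection of $a$ onto $n^\perp$. Thus $\|\bar g\|\le\alpha G$ and $\langle\bar g,n\rangle\ge0$. It follows that $0<\mu\le1$ and $\bar g\bar g^\top\preceq\bar M\preceq\alpha^2G^2I$. In particular $M\preceq\alpha^2G^2I$.

Under (EC), $\mu=(1+\langle\bar g,n\rangle)^{-2}$ and $g=\sqrt\mu\,\bar g$, so $M=gg^\top$. Under (SC),
$$\|g\|^2=\mu^2\Big(\|\bar g\|^2+\alpha^2G^2\big(2\langle\bar g,n\rangle+\|n\|_{\bar M}^2\big)\Big)\le\mu\alpha^2G^2,$$
so $gg^\top\preceq M$.

Let $v=x-z$. Since $x=\Pi(w)$, we have $\langle n,v\rangle\ge0$. Therefore $\langle a,v\rangle\le\langle\bar g,v\rangle\le\alpha GD\le1$. The map $s\mapsto s-s^2/2$ increases on $(-\infty,1]$. So under either curvature condition,
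$$\alpha\big(f_t(x)-f_t(z)\big)\le F:=\langle\bar g,v\rangle-\tfrac12\|v\|_{\bar M}^2.$$
Also $F\le\frac12$, because $\bar g\bar g^\top\preceq\bar M$. Expanding with $w-z=v+n$ gives
$$\langle g,w-z\rangle-\tfrac12\|w-z\|_M^2=\mu\Big(F+\langle\bar g,n\rangle+\tfrac12\|n\|_{\bar M}^2\Big)=\mu F+\frac{1-\mu}2\ge F.\qquad∎$$

**Proof of Lemma 7.** (a) Let $F_t=(\eta^{-1}I+M_t)^{-1}$ and $Q_t=\eta I-F_t\succeq0$. Then $P_{t+1}\succeq P_t^+=S_t+Q_t\succeq S_t$. If $P_t\succeq\eta I$, then $S_t\succeq F_t$ and so $P_t^+\succeq\eta I$. The claim follows by induction from $P_1=pI$.

(b) The bound on $(y_t,\Gamma_t)$ holds at $t=1$ and after each inflation. Assume it at time $t$, and write $\theta=P_t^{-1}y_t$. Then
$$y_t^+=S_t(\theta-g_t),\qquad\gamma_t=s_t-2\langle g_t,S_t\theta\rangle,\qquad\|\theta\|_{S_t}^2\le\|\theta\|_{P_t}^2\le\Gamma_t.$$
Since $P_t^+\succeq S_t$,
$$\|y_t^+\|_{(P_t^+)^{-1}}^2\le\|\theta-g_t\|_{S_t}^2=\|\theta\|_{S_t}^2+\gamma_t\le\Gamma_t^+.$$
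This also carries the induction through rounds without inflation. Next, $g_tg_t^\top\preceq M_t\preceq S_t^{-1}$ implies $s_t\le1$. By Cauchy–Schwarz,
$$\Gamma_t^+\le\Gamma_t+2\sqrt{s_t\Gamma_t}+s_t\le(\sqrt{3m}+1)^2\le9m.$$

(c) Let $L(P)=\frac md\log\det P$. We have
$$s_t\le\tfrac md\operatorname{tr}(S_tM_t),\qquad\tfrac md\operatorname{tr}M_t\le\alpha^2G^2.$$
Under (EC) these follow from Lemma 6 because $m=d$ and $M_t=g_tg_t^\top$. Under (SC) they follow from Lemma 6 because $m=1$ and both $S_t$ and $M_t$ are multiples of $I$.

Apply $1-x\le-\log x$ to the eigenvalues of $P_t^{-1/2}S_tP_t^{-1/2}$ to get
$$s_t\le\tfrac md\operatorname{tr}(I-S_tP_t^{-1})\le L(P_t)-L(S_t).$$
The quantity $\log\det(S+Q_t)-\log\det S=\log\det(I+Q_t^{1/2}S^{-1}Q_t^{1/2})$ is nonincreasing in $S$. As $S_t\succeq F_t$,
$$L(P_t^+)-L(S_t)\le L(\eta I)-L(F_t)=\tfrac md\log\det(I+\eta M_t)\le\eta\alpha^2G^2.$$
Each inflation raises $L$ by $m\log4$. Let $J$ be the number of inflations. Summing over $t$ and using $P_{T+1}\succeq\eta I$ gives
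$$\sum_{t=1}^Ts_t\le m\log(p/\eta)+\eta\alpha^2G^2T+Jm\log4.$$
Finally, $\sum_t\gamma_t$ equals $\Gamma_{T+1}$ plus the sum of $\Gamma_t^+$ over the inflation rounds. By (b), $\Gamma_{T+1}\ge0$, so $\sum_t\gamma_t\ge3mJ$. The claim follows because $\log4<3/2$. ∎

**Proof of Lemma 8.** Put $v_t=P_t\lambda_t=S_t(\lambda_{t+1}+g_t)$ and $b_t=\langle\lambda_{t+1},S_tg_t\rangle$. We use three identities:
$$\lambda_t-\lambda_{t+1}=g_t-M_tv_t,\tag{6}$$
$$\|\lambda_t\|_{P_t}^2+\|v_t\|_{M_t}^2=\|\lambda_{t+1}\|_{S_t}^2+2b_t+s_t,\tag{7}$$
$$\langle\lambda_t,y_t\rangle-\langle\lambda_{t+1},y_t^+\rangle=b_t+(s_t-\gamma_t)/2.\tag{8}$$
Identity (6) restates $(P_t^{-1}+M_t)v_t=\lambda_{t+1}+g_t$. Taking the inner product of this equation with $v_t$ gives (7). For (8), write
$$\langle\lambda_t,y_t\rangle=\langle\lambda_{t+1}+g_t,S_tP_t^{-1}y_t\rangle=\langle\lambda_{t+1}+g_t,\ y_t^++S_tg_t\rangle$$
and substitute $\langle g_t,y_t^+\rangle=-(\gamma_t+s_t)/2$.

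(a) In both branches of Step 5, $w_{t+1}-y_{t+1}=w_t-2S_tg_t-y_t^+$. Hence
$$\begin{aligned}\Psi_t(z)-\Psi_{t+1}(z)={}&\langle\lambda_t-\lambda_{t+1},w_t-z\rangle+2b_t-\big(\langle\lambda_t,y_t\rangle-\langle\lambda_{t+1},y_t^+\rangle\big)\\&+\tfrac12\big(\|\lambda_{t+1}\|_{P_{t+1}}^2-\|\lambda_t\|_{P_t}^2\big).\end{aligned}$$
Use $P_{t+1}\succeq S_t$ and insert (6)–(8). The terms in $b_t$ cancel, leaving
$$\Psi_t(z)-\Psi_{t+1}(z)\ge\langle g_t-M_tv_t,w_t-z\rangle+\tfrac12\|v_t\|_{M_t}^2-s_t+\gamma_t/2.$$
Part (a) follows from $\frac12\|v_t\|_{M_t}^2-\langle M_tv_t,w_t-z\rangle\ge-\frac12\|w_t-z\|_{M_t}^2$.

(b) Define
$$E_t=\|\lambda_t\|_{P_t}^2-2\langle\lambda_t,y_t\rangle+\Gamma_t,\qquad E_t^+=\|\lambda_{t+1}\|_{P_t^+}^2-2\langle\lambda_{t+1},y_t^+\rangle+\Gamma_t^+.$$
By (7), (8) and $P_t^+\succeq S_t$,
$$E_t-E_t^+\le(2b_t+s_t)-(2b_t+s_t-\gamma_t)-\gamma_t=0.$$

We show $E_t\le36m$ by backward induction. At the end, $E_{T+1}=\Gamma_{T+1}<3m$. If round $t$ has no inflation, then $E_t\le E_t^+=E_{t+1}$. If it has one, then $E_{t+1}=4\|\lambda_{t+1}\|_{P_t^+}^2$, so $\|\lambda_{t+1}\|_{P_t^+}\le3\sqrt m$. Lemma 7(b) and Cauchy–Schwarz then give
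$$E_t\le E_t^+\le\Big(\|\lambda_{t+1}\|_{P_t^+}+\sqrt{\Gamma_t^+}\Big)^2\le36m.$$

Lemma 7(b) also gives $E_t\ge(\|\lambda_t\|_{P_t}-\sqrt{\Gamma_t})^2$. Therefore $\|\lambda_t\|_{P_t}\le6\sqrt m+\sqrt{3m}\le8\sqrt m$, and $P_t\succeq\eta I$ completes the proof. ∎

**Proof of Lemma 14.** Set
$$\beta=\max\{\alpha,1/k\},\qquad q=\lfloor\beta k\rfloor,\qquad N=\lfloor T/(qB)\rfloor,\qquad a=\beta Gr/\sqrt q.$$
The hypotheses give
$$\alpha\le\beta\le\frac1{GD},\qquad1\le q\le m,\qquad\frac k2\le\frac q\beta\le k,\qquad a\le\frac12.$$
They also give $q\le k/(GD)\le T/B$, so $N\ge T/(2qB)$.

*The instance.* Divide the first $BqN$ rounds into $B$ consecutive blocks of equal length. In each block, assign $N$ rounds to each coordinate $i\in[q]$. For each pair of a block and a coordinate, independently draw $\theta$ with density $a^{-1}\cos^2(\pi\theta/(2a))$ on $[-a,a]$. In the rounds of this pair, draw conditionally independent signs $\xi_t\in\{-1,1\}$ with mean $-\theta$. Writing $x^{(i)}$ for the $i$-th coordinate of $x$, use under (EC) the loss
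$$f_t(x)=\frac G2\xi_tx^{(i)}+\frac{\beta G^2}2\big(x^{(i)}\big)^2.$$
Under (SC), where $q=1$, replace $(x^{(i)})^2$ by $\|x\|^2$.

On $\mathcal D$ the gradient has norm at most $G/2+\beta G^2D/2\le G$. The Hessian is constant. It dominates $\alpha\nabla f_t(x)\nabla f_t(x)^\top$ in the first case and $\alpha G^2I$ in the second. So Assumptions 1 and 2 hold.

Within a block the comparator is constant. Its $i$-th coordinate is $\theta/(2\beta G)$ for the corresponding $\theta$, and its coordinates beyond $q$ vanish. Its norm is at most $a\sqrt q/(2\beta G)=r/2$. Hence it lies in $\mathcal D$ and $V_T\le(B-1)r\le V$.

In any leftover rounds, keep the last comparator $z$ and use $f_t(x)=\frac{\alpha G^2}2\|x-z\|^2$. These losses satisfy the assumptions and contribute nonnegative regret.

*The regret.* Consider a round belonging to some pair, and suppose $j$ signs of this pair have been seen. Averaging over $\xi_t$ shows that the expected regret of the round is at least
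$$\frac1{8\beta}\,\mathbb E(\hat\theta-\theta)^2,\qquad\hat\theta:=2\beta Gx_t^{(i)}.$$
The estimator $\hat\theta$ depends on those $j$ signs and on variables that are independent of the signs and of $\theta$.

The van Trees inequality (Gill and Levit, 1995) applies to $j$ independent observations from a smooth family with Fisher information $\mathcal I(\theta)$, and to a smooth prior density $\rho$ that vanishes at the ends of its interval. It states that every estimator satisfies
$$\mathbb E(\hat\theta-\theta)^2\ge\Big(j\,\mathbb E\,\mathcal I(\theta)+\int(\rho')^2/\rho\Big)^{-1}.$$
Here $\mathcal I(\theta)=1/(1-\theta^2)\le4/3$ and $\int(\rho')^2/\rho=\pi^2/a^2$. So the right side is at least $1/(10(j+a^{-2}))$.

Summing over $j=0,\dots,N-1$ and over the $Bq$ pairs,
$$\mathbb E\,R_T\ge\frac{Bq}{80\beta}\log(1+Na^2)\ge\frac{Bk}{160}\log\Big(1+\frac{G^2r^2T}{2Bk^2}\Big)\ge\frac{Bk}{320}\log\Big(1+\frac{G^2r^2T}{Bk^2}\Big).$$
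This expectation is over both the instance and the learner, so some fixed instance attains the bound. ∎
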